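# Non-Stationary Reinforcement Learning under Common Shocks: The Price of Irrelevant Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward reinforcement learning in drifting, communicating Markov decision processes (MDPs) whose rewards also contain an unobserved *common shock*, a number $c_t$ added to every reward at time $t$. The shock changes neither the optimal policies nor the regret of any trajectory, yet the usual variation budget charges it in full. We determine what it costs. Suppose that the rest of the model drifts by $B$ in total, and that the shock moves by at most $w^{-1/2}$ in any $w$ steps. Up to factors polynomial in the size of the MDP, its diameter and $\log T$, the minimax dynamic regret is

$$\sqrt T+B^{1/3}T^{2/3}+w^{-1/3}T^{2/3}+(B/w)^{1/4}T^{3/4}.$$

In particular, the rate $B^{1/4}T^{3/4}$, which can be improved when reward drift is measured in the sup norm, is optimal when it is measured in the span seminorm. Our algorithm knows neither $B$, $w$ nor the transition kernels. Its main tool is a *swap test*, which compares two tours of random and unequal lengths without any mixing assumption.

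## 1. Introduction

A decision-maker (DM) controls an unknown MDP for $T$ steps while its rewards and transitions drift. Cheung, Simchi-Levi and Zhu (2019), henceforth CSZ, identify four difficulties in this problem: endogeneity, exogeneity, uncertainty and bandit feedback. For total drift $B$ they obtain dynamic regret of order $B^{1/4}T^{3/4}$. Wei and Luo (2021) later reached the optimal order $B^{1/3}T^{2/3}$.

Both results measure reward drift in the sup norm. Now add the same number $c_t$ to all rewards at time $t$. This leaves the regret of every trajectory unchanged, a fact that CSZ use in their inventory application (their Proposition 6). It can nevertheless raise the budget from zero to order $T$, where both guarantees are void. We ask: *must the DM pay for drift that is irrelevant to every decision, and if so, how much?*

### 1.1. Motivating Examples

**Example 1 (Aggregate Profit).** A firm controls one operation but observes only its total daily profit. Market conditions and its other businesses add a term that may move much faster than the economics of the operation.

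**Example 2 (Lost Sales).** In the inventory model of CSZ, the mean reward and the mean pseudo-reward differ by a multiple of the expected demand. The two define the same decision problem but have different variation budgets.

### 1.2. Common Shocks in Different Scenarios

If all rewards are observed, subtracting one of them from the others removes the shock. In a bandit with bounded rewards the shock is also free. The restarted EXP3 algorithm of Besbes et al. (2014) competes with the best fixed arm of each block under any shock, and the regret of that arm does not involve the shock.

In an MDP with bandit feedback, the DM must travel between the alternatives that she wants to compare. Frequent travel is costly, and infrequent travel lets the shock move between the observations. Table 1 shows the consequence.

| | No shock | Arbitrary bounded shock |
|---|---|---|
| Bandit | $B^{1/3}T^{2/3}$ | $B^{1/3}T^{2/3}$ |
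| Communicating MDP | $B^{1/3}T^{2/3}$ | $B^{1/4}T^{3/4}$ **(this paper)** |

*Table 1. Minimax rates for $1\le B\le T$.*

### 1.3. Summary of Main Contributions

Write

$$\mathcal R(T,B,w)=\sqrt T+B^{1/3}T^{2/3}+w^{-1/3}T^{2/3}+(B/w)^{1/4}T^{3/4}.$$

- We give an algorithm that attains $\mathcal R(T,B,w)$ in communicating MDPs with unknown, drifting kernels (Theorem 1). It needs a bound on the diameter, but neither $B$ nor $w$.
- We prove a matching lower bound, which holds even for a fixed and known kernel (Theorem 2).
- It follows that, up to the suppressed factors, the shock is free exactly when $w$ is at least of order $\min\{\sqrt T,(T/B)^{1/3}\}$.

For example, take $B=1$ and a shock that moves by $T^{-\alpha}$ per step, where $0\le\alpha\le1$. Charging it to the budget of Wei and Luo (2021) gives $T^{1-\alpha/3}$. The correct rate is $T^{\max\{2/3,\;3/4-\alpha/6\}}$. At $\alpha=1/2$ this replaces $T^{5/6}$ by $T^{2/3}$, and at $\alpha=0$ it replaces $T$ by $T^{3/4}$.

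### 1.4. Paper Organization

Section 2 sets up the model and Section 3 reviews earlier work. Section 4 develops the swap test, and Section 5 builds the algorithm from it. Section 6 proves the lower bound and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Problem Formulation

### 2.1. Notation

There are $S$ states and a set $\mathcal Z$ of $d$ state-action pairs. We write $s(z)$ for the state of a pair $z$, $e_s$ for a unit vector, and $\mathcal P$ for the set of distributions on $\mathcal Z$. For kernels $p,p'$ and a function $u$ on states, put

$$pu(z)=\sum_{s}p(s|z)u(s),\qquad \|p-p'\|=\max_z\|p(\cdot|z)-p'(\cdot|z)\|_1 .$$

The symbol $\lesssim$ hides a fixed polynomial in $d$, the diameter bound $D$, and $\log T$. A quantity is *negligible* if it is at most $T^{-C}$, where $C$ can be made arbitrarily large by enlarging absolute constants. An event holds *w.h.p.* if it fails with negligible probability, given the history at the start of the procedure concerned. We freely take union bounds over polynomially many such events.

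### 2.2. Learning Protocol

**Model Primitives.** The mean rewards $r_t$ and kernels $p_t$ are fixed in advance. At time $t$ the DM sees $s_t$ and plays a pair $z_t$ at that state. She observes $R_t=r_t(z_t)+\xi_t$ and moves to $s_{t+1}\sim p_t(\cdot|z_t)$. The noise $\xi_t$ is centered and 1-sub-Gaussian given the past and $z_t$.

**Assumption 1 (Bounded Diameters).** The DM knows a number $D\ge1$ such that, under each fixed kernel $p_t$, any state can be reached from any other in at most $D$ expected steps.

**Drift and Shock.** We write $r_t(z)=f_t(z)+c_t$ with $f_t(z)\in[0,1]$. For an interval $I$ of times, let

$$\operatorname{var}(I)=\sum_{t:\ t,\,t+1\in I}\big(\|f_{t+1}-f_t\|_\infty+\|p_{t+1}-p_t\|\big).$$

We assume $\operatorname{var}([1,T])\le B$.

**Definition 1 (Coherence).** For an integer $1\le w\le T$, the shock is *$w$-coherent* if $|c_t-c_{t'}|\le w^{-1/2}$ whenever $|t-t'|\le w$.

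Thus $w$ is a time scale on which the shock does not stand out from averaged noise. A $w$-coherent shock is $m$-coherent for all $m\le w$. Any shock with increments at most $w^{-3/2}$ is $w$-coherent.

**Dynamic Regret.** Let $\rho_t^*$ be the optimal average reward of the stationary MDP $(r_t,p_t)$, and let

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\rho_t^*-r_t(z_t)\big).$$

Its expectation is the dynamic regret of CSZ. Each summand is at most 1 and does not involve $c_t$. In proving the upper bound we may therefore assume that $T$ exceeds any fixed polynomial in $d,D,\log T$.

**Remark 1 (Span Budgets).** Let $r_t(z)\in[0,1]$ and $\operatorname{sp}(u)=\max u-\min u$. The shock $c_t=\min_zr_t(z)$ is 1-coherent and gives $\|f_{t+1}-f_t\|_\infty\le\operatorname{sp}(r_{t+1}-r_t)$. Conversely, every decomposition has $\operatorname{sp}(r_{t+1}-r_t)\le2\|f_{t+1}-f_t\|_\infty$. The case $w=1$ is thus the model of CSZ with the span seminorm in place of the sup norm.

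## 3. Related Works

### 3.1. RL in Non-Stationary MDPs

Variation budgets for MDPs were introduced by CSZ and by Gajane et al. (2019). Mao et al. (2020) prove a $B^{1/3}T^{2/3}$ lower bound. Wei and Luo (2021) attain this order given only the diameter. Their tests compare reward levels at different times, and so treat a common shock as drift. We detect change by randomly scheduled replays, an idea of Auer et al. (2019) and Chen et al. (2019) that Wei and Luo also use.

### 3.2. Adversarial MDPs and Switching Costs

Dekel et al. (2014) prove an $\tilde\Omega(T^{2/3})$ bound for bandits with switching costs by hiding a constant gap under a common multi-scale random walk. The case $B=0$, $w=1$ of our lower bound is essentially theirs, and our construction adapts their idea. Rouyer et al. (2021) study switching costs with fixed gaps and moving means.

For communicating MDPs with adversarial rewards, Dai et al. (2022) obtain static regret $T^{2/3}$ inefficiently, and $T^{5/6}$ with a planning oracle. They assume a fixed, known kernel and a state at which the DM can wait. Our rewards are more structured, but we need neither assumption and bound dynamic regret.

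### 3.3. Semiparametric Bandits and Experimental Design

Greenewald et al. (2017) and Krishnamurthy et al. (2018) cancel an action-independent baseline in bandits by randomization. Randomizing the order of two treatments is the classical crossover design, and Glynn et al. (2020) compare Markov chains by switching at regeneration times. The swap test combines these ideas with weights that are linear in time.

## 4. The Swap Test

### 4.1. Design Challenge: Failure of Reward Averaging

Different pairs are visited at different times, so their sample means absorb different averages of the shock. Individual rewards may not even be identifiable up to a constant. If the state alternates deterministically, a bonus at one state looks exactly like a shock of period two.

Alternating two policies in blocks of length $m$ also fails. Keeping the shock below the noise requires $m\le w$. Each switch then leaves a carry-over bias of up to order $D/m$, which can far exceed the accuracy we need.

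### 4.2. Design Overview

A *snapshot* is a model $M=(f,p)=(f_t,p_t)$ for some $t$. A set of steps is *$v$-close* to $M$ if $\|f_t-f\|_\infty\le v$ and $\|p_t-p\|\le v$ on all of them.

We use two standard facts (Puterman 1994, Bartlett and Tewari 2009). The optimal gain $\rho$ of $M$ is at most $\max_z\{f(z)+pu(z)-u(s(z))\}$ for every function $u$. The optimality equation has a solution $h$ with $0\le h\le D$.

Define the *gap* of a pair, and the *imbalance* and *defect* of $\mu\in\mathcal P$, by

$$g(z)=\rho+h(s(z))-f(z)-ph(z)\in[0,2D],$$

$$\partial\mu=\sum_z\mu(z)\big(p(\cdot|z)-e_{s(z)}\big),\qquad \delta(\mu)=\frac{\langle\mu,g\rangle+D\|\partial\mu\|_1}{8D}\le\frac12 .$$

A stationary pair distribution $\mu^*$ of an optimal policy has $\delta(\mu^*)=0$. The *gap sum* of a set of steps is the sum of $g(z_t)$ over it.

We will estimate a linear function of $\mu$ that determines $\delta(\mu)$ up to a constant factor. Accuracy $\epsilon$ will cost about $1/(m\epsilon^2)$, for any $m\le\min\{w,1/\epsilon\}$.

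### 4.3. Construction

We use four powers of two. The first is $L=\Theta(D\log T)$. The others, $\kappa,\Lambda,\kappa'$, are polynomially bounded in $d,D,\log T$. Each is chosen sufficiently large given the earlier ones. Fix a home state $o$.

**Trip.** Given an estimated kernel $\hat p$, a trip to a set of states follows a policy that minimizes the expected hitting time under $\hat p$, until it arrives.

**Survey.** A survey builds $\hat p$ from scratch, in the manner of Kearns and Singh (2002). It estimates each row from the first $n_0=\Theta(D^2(S+\log T))$ transitions of that pair. It repeatedly takes a trip to the set of states that have an under-sampled pair, and plays such a pair. It *fails* if it has not finished in $\Lambda$ steps.

**Cruise.** A cruise on $\mu\in\mathcal P$ repeats the following. Draw $z\sim\mu$ and take a trip to $s(z)$. Play $z$, and continue with the policy $\pi(a|s)\propto\mu(s,a)$, which is arbitrary at states of mass zero. This *stint* ends after its $i$-th step if some pair $z'$ has been played more than $4d\,i\,\mu(z')$ times in it.

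**Swap test.** Fix a reference $\bar\mu\in\mathcal P$ and a power of two $m$, and let $\ell=\max\{m,L\}$. A test occupies a *slot* of $H=8\ell$ consecutive steps. It uses two tours from $o$ to $o$:

1. The *trial tour* is a trip to a given state $x$, a *run* of at most $m$ steps (specified below), and a trip home.
2. The *reference tour* is $\ell$ steps of a cruise on $\bar\mu$, and a trip home.

The DM draws a fair sign $\sigma$ and takes a trip home. She performs both tours, with the trial tour first if and only if $\sigma=1$. She then starts a new cruise on $\bar\mu$. She stops when the slot ends, whatever she is doing. Numbering the steps within the slot, the test returns

$$Y=\sigma\sum_{i=1}^H\omega_iR_i,\qquad \omega_i=\frac{H+1-2i}{\ell}.$$

Note that $\sum_i\omega_i=0$ and $|\omega_i|\le8$.

Let the tours have lengths $\tau_1,\tau_2$ and total $f$-rewards $G_1,G_2$, and suppose that they fit in the slot. Putting the trial tour first raises its weights by $2\tau_2/\ell$ and lowers those of the reference tour by $2\tau_1/\ell$. The sum $\sum_i\omega_if(z_i)$ therefore changes by exactly

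$$\frac2\ell\,(\tau_2G_1-\tau_1G_2).\tag{1}$$

This is proportional to the difference of the two reward rates. The sum $\sum_i\omega_ic_i$ does not change at all.

**Probe.** A probe of $\mu$ has parameters $(\bar\mu,\epsilon,m)$, where $1/\epsilon\in[2,T]$ is a power of two and $m\le1/\epsilon$. Put $N=\kappa/\epsilon^2$ and $n=13dN/m$. Each pair $z$ receives $\lfloor N\mu(z)\rfloor$ *tickets*.

In each step of a run, the DM plays the first pair at the current state that has a ticket, and spends that ticket. The run ends when either

- (i) the pair $z$ just played has been played at least $m\mu(z)$ times in this run, or
- (ii) the current state has no tickets.

By (i), a run has at most $m$ steps.

The probe has $n$ rounds of two tests each, in slots fixed before it starts. In each round, $x$ is the end state of the previous round's run if that state has tickets, and otherwise any state with tickets. If no tickets remain, $x=o$ and the run is empty. The first test performs the run and returns $Y_k$. The second uses the same $x$ with an empty run, and returns $Y'_k$. The output is

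$$\hat F(\mu)=\Big(\frac1{8DN}\sum_{k=1}^n(Y_k-Y'_k),\ \ \frac1N\sum_{t\text{ in runs}}(e_{s_{t+1}}-e_{s_t})\Big)\in\mathbb R\times\mathbb R^S.$$

### 4.4. Performance Analysis

Say that $\hat p$ *fits* $M$ if $\|\hat p-p\|\le1/(4D)$.

**Lemma 1.** *Suppose that the steps used are $(1/\kappa)$-close to $M$.*

*(a) If $\hat p$ fits $M$ at the states outside the target set, then a trip takes at most $2D$ steps in expectation and at most $L$ steps w.h.p.*

*(b) W.h.p. a survey does not fail and returns $\hat p$ with $\|\hat p-p\|\le1/(16D)$.*

**Lemma 2.** *Let $\hat p$ fit $M$ and let $\delta(\mu)\le\epsilon\le1$. A cruise on $\mu$ over $k\le T^{O(1)}$ steps that are $(\epsilon/\kappa)$-close to $M$ has gap sum $\lesssim1+k\epsilon$ w.h.p.*

Let $\hat p$ fit $M$, and let $\mathbb E^\circ$ denote expectation when the kernel is frozen at $p$. Define

$$\lambda=\frac{\mathbb E^\circ\tau_2}{\ell}\in[1,2],\qquad \bar\rho=\frac{\mathbb E^\circ G_2}{\mathbb E^\circ\tau_2}\in[0,1].$$

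Let $\Phi(s)$ be the frozen expectation of the sum of $f-\bar\rho$ over a trip from $s$ to $o$. By Lemma 1, $|\Phi|\le2D$. Put

$$\phi(z)=f(z)-\bar\rho+p\Phi(z)-\Phi(s(z)),\qquad F(\mu)=\Big(\frac{\lambda\langle\mu,\phi\rangle}{8D},\ \partial\mu\Big).$$

The map $F=(F_1,F_2)$ is linear, and depends only on $M,\hat p,\bar\mu,m$. Define the *score* $J=F_1-\frac78\|F_2\|_1$.

**Lemma 3.** *For every $\mu\in\mathcal P$, $\ \delta(\mu)\le J(\mu^*)-J(\mu)\le13\,\delta(\mu)$.*

**Proposition 1.** *Let $\hat p$ fit $M$, let $\delta(\mu),\delta(\bar\mu)\le\epsilon$, and let the slots of a probe be $(\epsilon/\kappa)$-close to $M$. Put $\eta=\epsilon/(128d)$. Then w.h.p. each test has gap sum $\lesssim1$. Moreover,*

$$\hat F(\mu)=F(\mu)+\mathrm{err}+(X,0),$$

*where $\|\mathrm{err}\|_1\le\eta/2$ w.h.p. and $X$ has a symmetric distribution. If the shock is $m$-coherent, then also $|X|\le\eta/2$ w.h.p.*

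The symmetry of $X$ holds for every shock. A shock that is rougher than expected can cause false alarms, but it cannot reliably hide a real discrepancy. This is what allows us to adapt to $w$.

## 5. The SwapElim Algorithm: Adapting to the Drift and the Shock

### 5.1. Design Overview

The algorithm runs in *epochs*, each with a guess $\hat w$ of $w$. An epoch builds nested sets of candidate distributions, and halves their defect in each *stage*. It repeats earlier measurements at random times, and ends when it finds an inconsistency. An outer doubling loop gives each guess the same allowance.

### 5.2. Design Details

For a guess $\hat w$, which is a power of two, and for $j\ge0$, define

$$\epsilon_j=2^{-j},\quad m_j=\min\{\hat w,2^j\},\quad C_j=4^j/m_j,\quad \Lambda_j=4^j\Lambda,\quad W_j=L\Lambda\,2^jC_j .$$

Stage $j$ has length $W_j$ and *charge* $C_j$. Note that $C_0=1$ and $2C_j\le C_{j+1}\le4C_j$. Let $\eta_0=1/(16D)$, and let $\eta_j=\epsilon_j/(128d)$ for $j\ge1$.

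**Levels.** The first measurement at each level is stored as that level's *record*. A level-0 measurement is a survey. Its record $\hat p$ guides all trips of the epoch outside surveys.

Let $\mathcal K_0=\mathcal K_1=\mathcal P$. For $j\ge1$, fix $\bar\mu_j\in\mathcal K_j$ and a 2-approximate barycentric spanner of $\mathcal K_j$. This is a linearly independent subset in which every member of $\mathcal K_j$ has coefficients in $[-2,2]$. It can be found with polynomially many linear optimizations (Awerbuch and Kleinberg 2008).

A level-$j$ measurement probes each spanner point with parameters $(\bar\mu_j,\epsilon_j,m_j)$. It uses at most $26d^2\kappa C_j$ slots of length $H_j=8\max\{m_j,L\}$. We take $\Lambda\ge\max\{\kappa^2,416d^2\kappa L\}$, so that these slots total at most $\Lambda_j/2$ steps. Extend the record linearly, let $\hat J_j$ be the resulting score, and set

$$\mathcal K_{j+1}=\Big\{\mu\in\mathcal K_j:\ \hat J_j(\mu)\ge\max_{\mathcal K_j}\hat J_j-\epsilon_j/4\Big\}.$$

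This is a nonempty polytope, because $\hat J_j$ is concave and piecewise linear. The *distance* between two measurements is their largest $\ell_1$ distance, taken over pairs at level 0 and over spanner points otherwise.

**Stages.** Stage 0 is a survey followed by arbitrary play. Stage $j\ge1$ is scheduled at its start, as follows.

1. For each $i\le j$, cut the stage into level-$i$ *blocks* of length $\Lambda_i$. For $i\ge1$, cut these into slots of length $H_i$.
2. For each $i<j$, make each level-$i$ block *active* independently with probability $q_i=m_i2^{-j}/8$.
3. A slot is *clean* if it meets no active block of a lower level. A block is *usable* if its level is 0 or at least half of its slots are clean.
4. In each active usable block, repeat the measurement of that level. Make the level-$j$ record in the first usable level-$j$ block. Probes use only clean slots.
5. Fill each remaining stretch of time with a new cruise on $\bar\mu_j$.

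**Alarms.** For an interval $I$ in stage $j$, let $\nu_I$ be the empirical distribution of the pairs played. Let $\hat\epsilon(I)=\epsilon_k$ for the largest $k\le j$ with $\nu_I\in\mathcal K_k$. The epoch ends when any of the following occurs.

- (A1) A survey fails, or a stage $j$ ends without a usable level-$j$ block.
- (A2) A repeated level-$i$ measurement is at distance more than $2\eta_i$ from the record.
- (A3) Some family of disjoint intervals in the elapsed part of a stage $j\ge1$ satisfies

$$\sum_I\big(|I|\,\hat\epsilon(I)-\kappa'\sqrt{|I|}\big)>\kappa'C_j .$$

**Guesses.** For $b=0,1,2,\dots$, each power of two $\hat w\le T$ gets one *turn*. In its turn, the DM runs fresh epochs with that guess. The turn ends just before a stage that would take its total charge above $2^b$.

Condition (A3) can be checked by dynamic programming. The algorithm solves polynomially many linear programs of polynomial dimension.

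### 5.3. Performance Analysis

Level 0 is *valid* for $M$ if its record fits $M$, that is, if it is within $4\eta_0$ of $p$. Given this, level $j\ge1$ is valid for $M$ if its record is within $4\eta_j$ of the corresponding $F$.

**Lemma 4.** *If all levels below $j$ are valid for $M$, then $\{\delta\le\epsilon_j/52\}\subseteq\mathcal K_j\subseteq\{\delta\le\epsilon_j\}$.*

The first proposition below holds for every guess, right or wrong. The second shows that, for a safe guess, only real drift causes alarms.

**Proposition 2.** *Let $\Pi$ be a fixed partition of $[1,T]$ into intervals with $\operatorname{var}(I)\le|I|^{-1/2}$. For any shock, w.h.p.*

$$\mathrm{Reg}_T\lesssim\sqrt{|\Pi|\,T}+(\text{total charge of all stages begun}).$$

**Proposition 3.** *Let the shock be $w$-coherent. W.h.p., every epoch $E$ with $\hat w\le w$ that ends with an alarm in stage $j$ has $\operatorname{var}(E)>\epsilon_j/\kappa$.*

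**Theorem 1.** *Given only $\mathcal Z$, $D$ and $T$, SwapElim satisfies*

$$\mathbb E[\mathrm{Reg}_T]\lesssim\mathcal R(T,B,w)$$

*for every decomposition $r_t=f_t+c_t$ with drift at most $B$ and a $w$-coherent shock.*

## 6. The Perils of Common Shocks

Call a communicating kernel *multichain* if some deterministic stationary policy has two recurrent classes. The simplest example has two states and the actions "stay" and "switch". Its diameter is 1.

**Theorem 2.** *Let $p$ be multichain, let $T$ exceed an absolute constant, and let $0\le B\le T$ and $1\le w\le T$. For every policy, even one that knows $p,B,w$, there is an instance with*

$$\mathbb E[\mathrm{Reg}_T]=\Omega\big(\mathcal R(T,B,w)/\log^{4/3}T\big).$$

*The instance has $p_t=p$, means in $[0,1]$, standard Gaussian noise, drift at most $B$, and $|c_{t+1}-c_t|\le w^{-3/2}$.*

*Proof.* **The rewards.** Let $x(z)=+1$ and $x(z)=-1$ on the pairs that the policy uses in its two recurrent classes, and let $x(z)=0$ elsewhere. The classes are closed and disjoint, so $x(z_t)$ cannot change sign without passing through 0.

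Cut time into $\lfloor T/k\rfloor$ segments of length $k$, with independent fair signs $\theta$. Leftover steps keep the last sign. On a segment, put

$$f_t(z)=\tfrac14|x(z)|+\Delta\,\theta\,x(z),\qquad \Delta\le\tfrac18 .$$

Every step has nonnegative regret. The regret is at least $2\Delta$ if $x(z_t)\ne\theta$, and at least $1/4$ if $x(z_t)=0$.

**The shock.** Let $K=\lceil\log_2T\rceil$. For $0\le j\le K$ and $0\le i\le2^{K-j}$, define the hat function

$$\Psi_{j,i}(t)=\big(1-|t/(2^jw)-i|\big)^+ .$$

These form the columns of a matrix $\Psi$ with $T$ rows and at most $5T$ columns. With $\zeta$ a standard Gaussian vector, set

$$c=\tfrac14+\varsigma\Psi\zeta,\qquad \varsigma^{-1}=4(K+1)\sqrt{6w\ln T}.$$

With probability at least $1-10/T^2$ we have $\|\zeta\|_\infty\le\sqrt{6\ln T}$. The hats of each scale sum to one, so then $c_t\in[0,1/2]$. Summing slopes over the scales gives

$$|c_{t+1}-c_t|\le4\varsigma\sqrt{6\ln T}/w\le w^{-3/2}.$$

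Replacing the shock by a constant on the exceptional event changes the expected regret by at most $10/T$. We may therefore work with the Gaussian shock. The shock plus the noise has covariance $\Sigma=I+\varsigma^2\Psi\Psi^\top$.

**Information per switch.** Put $Q=(K+1)/\varsigma^2=O(w\log^4T)$. Let $y\in\{0,\pm1\}^T$, extended by zeros, change value $n$ times. We claim that

$$y^\top\Sigma^{-1}y=\min_a\big\{\|y-\Psi a\|_2^2+\|a\|_2^2/\varsigma^2\big\}\le\min\big\{\|y\|_2^2,\ 4(n+1)Q\big\}.\tag{2}$$

The equality is the ridge regression identity, and $a=0$ gives the first bound.

For the second bound, let $y^j$ be the linear interpolant of $y$ on the grid $2^jw\mathbb Z$. Then $\|y-y^0\|_2^2\le4nw$. The difference $y^j-y^{j+1}$ is a combination of the hats $\Psi_{j,i}$ with $i$ odd, whose supports do not overlap. Each coefficient is at most 2 in absolute value, and vanishes unless $y$ changes on the support of that hat. Finally, $y^K$ has two coefficients, each at most 1 in absolute value. Hence $y^0=\Psi a$ with $\|a\|_2^2\le4nK+2$. Since $w\le\varsigma^{-2}$, this proves (2).

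**One segment.** Suppose that

$$\Delta\le\tfrac18\max\{k^{-1/2},(Qk)^{-1/3}\}.\tag{3}$$

Fix all other signs, and let $P_\pm$ be the laws of the history when this segment has sign $\pm1$. Let $y_t=x(z_t)$ on the segment and $y_t=0$ elsewhere.

Multiply the reward sequence by the inverse of the lower-triangular Cholesky factor of $\Sigma$. This map is causal and invertible, and it makes the noise independent. The chain rule therefore gives

$$\mathrm{KL}(P_+\|P_-)=2\Delta^2\,\mathbb E_+[y^\top\Sigma^{-1}y].$$

Let $N_0$ count the steps of the segment with $x(z_t)=0$. Then $y$ changes value at most $2N_0+2$ times.

If $\mathbb E_+N_0>\Delta k$, the regret of the segment, averaged over its sign, is at least $\Delta k/8$. Otherwise (2) gives

$$\mathrm{KL}(P_+\|P_-)\le2\Delta^2\min\{k,\ 4(2\Delta k+3)Q\}\le\tfrac14 .$$

For the last inequality, use the first term if $\Delta k\le1$ or $\Delta\le k^{-1/2}/8$, and otherwise use the second term with (3).

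By Pinsker's inequality, $P_+$ and $P_-$ are within total variation $1/2$. Apply this to the event that $x(z_t)=1$ on more than half of the segment. The averaged regret is then at least $\Delta k/4$. Summing over segments, (3) implies $\mathbb E[\mathrm{Reg}_T]\ge\Delta T/16$.

**Parameters.** Taking $k=T$ and equality in (3) uses no drift, and gives $\Omega(\sqrt T+Q^{-1/3}T^{2/3})$. For $B>0$, let

$$\Delta^*=\max\big\{(B/T)^{1/3},\ (B/(QT))^{1/4}\big\},\qquad k^*=\Delta^*T/B\ge1 .$$

Then $\Delta^*\le\max\{(k^*)^{-1/2},(Qk^*)^{-1/3}\}$. If $k^*>T$, the first choice already gives $\Omega(\Delta^*T)$. Otherwise take $k=\lceil k^*\rceil$ and $\Delta=\Delta^*/16$. Then (3) holds, the drift is at most $2\Delta T/k\le B$, and the regret is $\Omega(\Delta^*T)$. ∎

Theorems 1 and 2, together with Remark 1, give the following.

**Corollary 1.** *In the model of CSZ, measure reward drift in the span seminorm, and let the two budgets total $B\le T$. Fix state and action sets and a diameter bound that admit a multichain kernel. Then the minimax dynamic regret is $\tilde\Theta(T^{2/3}+B^{1/4}T^{3/4})$.*

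## 7. Conclusion

A common shock affects no decision, but it can make the right decision harder to learn. We found its price in terms of $T$, $B$ and $w$, and showed that the DM need not know $B$ or $w$ to pay no more.

The polynomial factors in $d$ and $D$ are large and not optimized. Without shocks, earlier bounds are better in these parameters. The algorithm also needs $D$, and we have not tested it numerically. The sharp dependence on the size and diameter of the MDP remains open.

## References

- Auer, P., P. Gajane, R. Ortner. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Bartlett, P., A. Tewari. 2009. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- Besbes, O., Y. Gur, A. Zeevi. 2014. Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316.
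- Chen, Y., C.-W. Lee, H. Luo, C.-Y. Wei. 2019. A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. *COLT*.
- Cheung, W. C., D. Simchi-Levi, R. Zhu. 2019. Non-stationary reinforcement learning: The blessing of (more) optimism. arXiv:1906.02922.
- Dai, Y., H. Luo, L. Chen. 2022. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. arXiv:2205.13451.
- Dekel, O., J. Ding, T. Koren, Y. Peres. 2014. Bandits with switching costs: $T^{2/3}$ regret. *STOC*.
- Gajane, P., R. Ortner, P. Auer. 2019. Variational regret bounds for reinforcement learning. arXiv:1905.05857.
- Glynn, P., R. Johari, M. Rasouli. 2020. Adaptive experimental design with temporal interference: A maximum likelihood approach. *NeurIPS*.
- Greenewald, K., A. Tewari, S. Murphy, P. Klasnja. 2017. Action centered contextual bandits. *NeurIPS*.
- Kearns, M., S. Singh. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
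- Krishnamurthy, A., Z. S. Wu, V. Syrgkanis. 2018. Semiparametric contextual bandits. *ICML*.
- Mao, W., K. Zhang, R. Zhu, D. Simchi-Levi, T. Başar. 2020. Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control. arXiv:2010.03161.
- Puterman, M. 1994. *Markov Decision Processes*. Wiley.
- Rouyer, C., Y. Seldin, N. Cesa-Bianchi. 2021. An algorithm for stochastic and adversarial bandits with switching costs. arXiv:2102.09864.
- Wei, C.-Y., H. Luo. 2021. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. arXiv:2102.05406.

# Appendix

When a procedure is cut off, we imagine it continued with the kernel frozen. This does not affect the part that is executed. A stage $j\ge1$ begins only if $W_{j-1}\le T$, so there are $O(\log T)$ levels and every scheduled procedure has length $T^{O(1)}$.

## A. Proof of Lemma 1

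(a) If $0\le u\le x$, then $|pu-p'u|\le x\|p-p'\|/2$. Let $u$ and $\hat u$ be the minimal expected hitting times of the target under $p$ and $\hat p$. We have $u\le D$.

Under $\hat p$, the policy that is optimal for $p$ decreases $u$ by at least $7/8$ per step in expectation. Hence $\hat u\le8D/7$.

Outside the target, $p_t$ is within $1/(2D)$ of $\hat p$. So a trip decreases $\hat u$ by at least $5/7$ per step in expectation, and its expected length is at most $8D/5$. This holds from any state and time. By Markov's inequality, each further $4D$ steps end the trip with probability at least $1/2$.

(b) Apply Azuma's inequality to the first $n_0$ transitions of each pair, for each subset of states. W.h.p. every completed row is within $1/\kappa+1/(32D)\le1/(16D)$ of $p$. The trips of the survey use only completed rows, so part (a) applies to them. There are at most $dn_0$ trips, so the survey takes at most $dn_0(L+1)\le\Lambda$ steps. ∎

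## B. Proof of Lemma 2

By its stopping rule, a stint of $i$ steps has gap sum at most $4di\langle\mu,g\rangle+2D\lesssim1+i\epsilon$. Each trip has gap sum at most $2DL$ w.h.p. It remains to count the stints.

Let $\nu$ be the state marginal of $\mu$. One frozen transition from $z\sim\mu$ gives a state with law $\nu+\partial\mu$. By maximal coupling, we can correct this state to have law $\nu$, changing it with probability $\|\partial\mu\|_1/2\le4\epsilon$. Correcting after every transition gives a stationary sequence of pairs with marginal $\mu$.

The maximal ergodic inequality states that a nonnegative stationary sequence $(X_i)$ satisfies

$$\Pr\Big[\sup_i\ (X_1+\dots+X_i)/i>\alpha\Big]\le\mathbb EX_1/\alpha .$$

Apply it to the indicator of each pair $z$ in the support of $\mu$, with $\alpha=4d\mu(z)$. The corrected sequence ever meets the stopping rule with probability at most $1/4$.

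A real stint can be coupled with the corrected sequence at a failure probability of $5\epsilon$ per transition, counting both corrections and drift. So, given the history before its first pair is drawn, each stint lasts at least $1/(20\epsilon)$ steps with probability at least $1/2$. W.h.p. only $O(k\epsilon+\log T)$ stints begin within $k$ steps. ∎

## C. Proof of Lemma 3

The definitions of $g$ and $\phi$ give

$$\phi(z)=\rho-\bar\rho-g(z)+p(\Phi-h)(z)-(\Phi-h)(s(z)).\tag{4}$$

Since $\partial\mu^*=0$ and $\langle\mu^*,g\rangle=0$, it follows that

$$8D\big(J(\mu^*)-J(\mu)\big)=\lambda\langle\mu,g\rangle-\lambda\langle\partial\mu,\Phi-h\rangle+7D\|\partial\mu\|_1 .$$

Now use $1\le\lambda\le2$ and $|\Phi-h|\le3D$. ∎

## D. Proof of Proposition 1

Put $v=\epsilon/\kappa$. The factors hidden in this proof do not depend on $\kappa$. Note that $H\lesssim m$ and $nH\lesssim N$.

**Step 1: the gap sum.** By rule (i), a run has gap sum at most $m\langle\mu,g\rangle+2D\le10D$. The rest of a test consists of four trips and two cruises, and $H\epsilon\le8L$. By Lemmas 1 and 2, the gap sum of a test is $\lesssim1$ w.h.p., under both the true and the frozen kernels.

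The reference tour starts and ends at $o$, so $h$ telescopes over it in expectation. Hence $(\rho-\bar\rho)\,\mathbb E^\circ\tau_2$ equals its expected gap sum. Therefore

$$0\le m(\rho-\bar\rho)\lesssim1.\tag{5}$$

**Step 2: all tickets are spent.** W.h.p. both tours of every test are completed, since $L+(m+2L)+(\ell+L)\le H$.

Regard each spent ticket as a directed edge from $s_t$ to $s_{t+1}$. Give each unspent ticket an endpoint drawn from $p$. Let $\beta$ be the vector of in-degrees minus out-degrees of this multigraph. Azuma's inequality, applied for each sign vector in $\{\pm1\}^S$, gives w.h.p.

$$\|\beta-N\partial\mu\|_1\le O\big(\sqrt{N(S+\log T)}\big)+Nv+2d.\tag{6}$$

For large $\kappa$, this implies $\|\beta\|_1\le10N\epsilon$.

Consecutive runs join into trails, and a new trail starts only after rule (ii) applies. Delete the finished trails in order, and consider the *surplus* $\sum_s(\text{in-degree}-\text{out-degree})^+$ of what remains.

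Deleting a closed trail leaves the surplus unchanged. Any other finished trail ends at a state with no outgoing edges left. Deleting it lowers the surplus there by one, and raises the surplus at its start by at most one. So the surplus never exceeds $\|\beta\|_1$.

After the first trail ends at a state, at most $\|\beta\|_1$ edges into that state remain. Rule (ii) therefore applies at most $S(1+\|\beta\|_1)\le11dN/m$ times. Rule (i) applies at most $N/m$ times for each pair. Since $n>12dN/m$, all tickets are spent. The second component of $\hat F(\mu)$ is then $\beta/N$, and (6) bounds its error.

**Step 3: the mean of a frozen test.** Let $\chi(x)$ be $\lambda$ times the frozen expectation of the sum of $f-\bar\rho$ over trips from $o$ to $x$ and back. Then $|\chi|\le8D$. For one test, define

$$Z=\sigma\sum_i\omega_if(z_i)-\lambda\sum_{i\in\text{run}}\phi(z_i)-\chi(x).$$

We claim that $|\mathbb E^\circ Z|$ is negligible, given any history before the slot.

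With the kernel frozen, the initial trip, the two tours and the final cruise can be generated independently of each other and of $\sigma$. When the tours fit in the slot, (1) shows that the first term of $Z$ averages over $\sigma$ to $(\tau_2G_1-\tau_1G_2)/\ell$. The opposite event contributes negligibly, because trips have geometric tails. By independence,

$$\mathbb E^\circ[\tau_2G_1-\tau_1G_2]/\ell=\lambda\,\mathbb E^\circ[G_1-\bar\rho\,\tau_1].$$

If the run ends at $y$, the trip home contributes $\Phi(y)$ to $G_1-\bar\rho\tau_1$ in expectation. Optional stopping gives

$$\mathbb E^\circ\Phi(y)=\Phi(x)+\mathbb E^\circ\sum_{i\in\text{run}}\big(p\Phi(z_i)-\Phi(s_i)\big).$$

Hence $\lambda\,\mathbb E^\circ[G_1-\bar\rho\tau_1]=\chi(x)+\lambda\,\mathbb E^\circ\sum_{\text{run}}\phi(z_i)$, which proves the claim.

**Step 4: concentration under drift.** Put $u_i=\sigma\omega_ih+\lambda\mathbf 1[i\in\text{run}](\Phi-h)$. This function is known before transition $i$, and $|u_i|\le14D$. Write

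$$Z=U+\Xi,\qquad \Xi=\sum_i\big(u_i(s_{i+1})-pu_i(z_i)\big).$$

Substitute $f(z)=\rho-g(z)+h(s(z))-ph(z)$ and (4), and use $\sum_i\omega_i=0$. This gives

$$U=\sigma\sum_i\omega_i\big(h(s_i)-h(s_{i+1})-g(z_i)\big)-\lambda\sum_{i\in\text{run}}\big(\rho-\bar\rho-g(z_i)\big)-\lambda\big[(\Phi-h)(y)-(\Phi-h)(x)\big]-\chi(x).$$

The weights are monotone and bounded, so summation by parts bounds the terms in $h$ by $O(D)$. By Step 1 and (5), there is $\Gamma\lesssim1$ with $|U|\le\Gamma$ w.h.p. under both laws. Also $|U|\le T^{O(1)}$ always.

Let $\bar U$ be $U$ clipped to $[-\Gamma,\Gamma]$. Since $\mathbb E^\circ\Xi=0$, Step 3 shows that $|\mathbb E^\circ\bar U|$ is negligible. The true and frozen laws of the path of a test differ by at most $Hv/2$ in total variation. So the true conditional mean of $\bar U$ is at most $\Gamma Hv$ in absolute value, up to a negligible term. Each summand of $\Xi$ has true conditional mean $O(Dv)$.

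Apply Azuma's inequality over tests for $\bar U$, and over steps for $\Xi$. W.h.p.

$$\Big|\sum_k(Z_k-Z'_k)\Big|\lesssim\sqrt{nH}+nHv\lesssim\sqrt N+Nv.$$

The reward noise and the differences $f_t-f$ contribute the same order to $\sum_k(Y_k-Y'_k)$. The terms $\chi(x)$ cancel within each round. By Step 2, the sum of $\phi$ over all runs is $N\langle\mu,\phi\rangle+O(dD)$.

Let $X$ be the contribution of the shock to the first component of $\hat F(\mu)$. We have shown that $\|\mathrm{err}\|_1\lesssim N^{-1/2}+v\le2\epsilon/\sqrt\kappa$. For large $\kappa$, this gives $\|\mathrm{err}\|_1\le\eta/2$.

**Step 5: the shock.** The quantity $8DN\,X$ is a sum of independent fair signs with coefficients $\pm\sum_i\omega_ic_i$. These coefficients are deterministic, because the slots are fixed in advance. So $X$ is symmetric.

An $m$-coherent shock varies by at most $(H/m)m^{-1/2}$ within a slot. Since the weights sum to zero, each coefficient is then $\lesssim\sqrt m$ in absolute value. Hoeffding's inequality gives $|X|\lesssim\sqrt{nm}/N\lesssim N^{-1/2}$ w.h.p., so $|X|\le\eta/2$ for large $\kappa$. ∎

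## E. Proof of Lemma 4

The cases $j=0,1$ hold because $\delta\le1/2$. Assume the claim for some $j\ge1$, and let level $j$ also be valid. Then $\mu^*\in\mathcal K_j$, and the spanner property gives $|\hat J_j-J|\le2d\cdot4\eta_j=\epsilon_j/16$ on $\mathcal K_j$.

By Lemma 3, every $\mu\in\mathcal K_{j+1}$ satisfies

$$\delta(\mu)\le J(\mu^*)-J(\mu)\le\epsilon_j/4+\epsilon_j/8\le\epsilon_{j+1}.$$

Conversely, let $\delta(\mu)\le\epsilon_{j+1}/52$. Then $\mu\in\mathcal K_j$ and $J(\mu)\ge\max_{\mathcal P}J-\epsilon_j/8$. Hence $\mu\in\mathcal K_{j+1}$. ∎

## F. Proof of Proposition 2

**Two interval bounds.** W.h.p., for every snapshot $M$ and every interval $I$ that is $v$-close to it,

$$\sum_{t\in I}\big(\rho^*_t-r_t(z_t)\big)\lesssim|I|\,\delta(\nu_I)+\sqrt{|I|}+v|I|,\tag{7}$$

$$|I|\,\delta(\nu_I)\lesssim\sum_{t\in I}g(z_t)+\sqrt{|I|}+v|I|.\tag{8}$$

For (7), the first fact in Section 4.2, applied to $(f_t,p_t)$ with $u=h$, gives $\rho_t^*\le c_t+\rho+v+Dv/2$. Hence

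$$\rho_t^*-r_t(z_t)\le g(z_t)+p_th(z_t)-h(s_t)+3Dv.$$

Sum over $I$, replace $p_th(z_t)$ by $h(s_{t+1})$ using Azuma's inequality, and telescope.

For (8), write $|I|\,\partial\nu_I=\sum_{t\in I}(p(\cdot|z_t)-e_{s_t})$. Replace $p(\cdot|z_t)$ by $p_t(\cdot|z_t)$ and then by $e_{s_{t+1}}$, and telescope in the same way.

**One stage.** Stage 0 has regret at most $W_0\lesssim C_0$. Consider a stage $j\ge1$.

For $I\in\Pi$, let $M_I$ be the snapshot at the start of $I$. Let $i(I)$ be the lowest level below $j$ that is invalid for $M_I$, or $j$ if there is none. These numbers are determined before the stage is scheduled.

Discard the last executed step of the stage, which costs at most 1. The partition $\Pi$ cuts the remaining executed steps into pieces $I'\subseteq I$. By Lemma 4 and the nesting of the sets, the defect of $\nu_{I'}$ for $M_I$ is at most $\hat\epsilon(I')+\epsilon_{i(I)}$. Since (A3) has not yet occurred, (7) bounds the regret of the stage by

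$$\lesssim C_j+\sum_{I'}\sqrt{|I'|}+\sum_{I'}|I'|\,\epsilon_{i(I)}.\tag{9}$$

Pieces with $i(I)=j$ contribute at most $W_j\epsilon_j\lesssim C_j$ to the last sum. It remains to treat each level $i<j$.

**Usable blocks.** All blocks and slots are aligned dyadic intervals of the stage, and $H_i\le8L2^j$. For $1\le i\le j$, a level-$i$ slot is therefore unclean with probability at most

$$\sum_{k<i}q_k\big(1+H_i/\Lambda_k\big)\le\frac18+\frac{2L}{\Lambda}\le\frac14 .$$

By Markov's inequality, each block is usable with probability at least $1/2$. This event depends only on the lower-level activations inside that block.

**Detection.** Call a level-$i$ block *telling* if it lies in some $I\in\Pi$ with $i(I)=i$. In that case

$$\operatorname{var}(I)\le\Lambda_i^{-1/2}\le\epsilon_i/\kappa,$$

and all lower levels are valid for $M_I$. Condition on the schedule and the past, and let a telling block be active and usable.

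If $i=0$, Lemma 1(b) shows that its survey raises an alarm w.h.p. If $i\ge1$, Lemma 4 allows us to apply Proposition 1 at a spanner point where the record is more than $4\eta_i$ from $F$. By symmetry, adding $(X,0)$ to $F$ does not reduce this distance with probability at least $1/2$. The remaining error is at most $\eta_i/2$ w.h.p. In both cases, the epoch has ended by the end of the block with probability at least $1/3$.

Telling blocks are active and usable independently, each with probability at least $q_i/2$. So w.h.p. only $O(\log T/q_i)$ telling blocks are completed before the stage ends.

A piece with $i(I)=i$ and $|I'|<4\Lambda_i$ has $|I'|\epsilon_i\lesssim\sqrt{|I'|}$. At least half of any longer piece is covered by telling blocks. The longer pieces therefore contribute

$$\lesssim\frac{\Lambda_i\epsilon_i}{q_i}\lesssim2^j\,\frac{2^i}{m_i}\le C_j,$$

because $2^i/m_i$ is nondecreasing in $i$. Thus (9) is $\lesssim C_j+\sum_{I'}\sqrt{|I'|}$.

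**Summing over stages.** At most two pieces in each stage are not whole members of $\Pi$, and each contributes at most $\sqrt{W_j}\lesssim C_j$. By Cauchy–Schwarz, the whole members contribute at most $\sqrt{|\Pi|T}$ in total. ∎

## G. Proof of Proposition 3

Fix the start $t_0$ of an epoch and a stage index $j$. Let $M$ be the snapshot at $t_0$, and let $t_1$ be the last time with $\operatorname{var}([t_0,t_1])\le\epsilon_j/\kappa$. Freeze $(f_t,p_t)$ after $t_1$. This does not affect alarms up to $t_1$, and it makes all steps $(\epsilon_j/\kappa)$-close to $M$. It suffices to show that stage $j$ now raises no alarm w.h.p.

**Alarms (A1) and (A2).** Each stage has at least $L$ blocks of its own level, and these are usable independently with probability at least $1/2$. Together with Lemma 1(b), this excludes (A1).

The shock is $m_i$-coherent for every $i$. By induction on the level, using Lemmas 1 and 4 and Proposition 1, every level-$i$ measurement through stage $j$ is within $\eta_i$ of its true value for $M$. So all records are valid for $M$, and (A2) does not occur.

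**Alarm (A3).** A level-$i$ measurement has gap sum $\lesssim C_i$, and it interrupts the cruise $\lesssim C_i$ times. W.h.p. the number of active level-$i$ blocks in stage $j$ is

$$\lesssim1+q_iW_j/\Lambda_i\lesssim C_j/C_i .$$

With Lemma 2, the whole stage therefore has gap sum $\lesssim C_j+W_j\epsilon_j\lesssim C_j$.

The first inclusion of Lemma 4 gives $\hat\epsilon(I)\le\epsilon_j+104\,\delta(\nu_I)$. By (8), every family of disjoint intervals in the stage then satisfies

$$\sum_I|I|\,\hat\epsilon(I)\lesssim C_j+\sum_I\sqrt{|I|}.$$

The hidden factor does not depend on $\kappa'$. So (A3) does not occur when $\kappa'$ is large enough. A union bound over $t_0$, $j$ and $\hat w$ completes the proof. ∎

## H. Proof of Theorem 1

**The partition.** Build $\Pi$ greedily from maximal intervals with $\operatorname{var}(I)\le|I|^{-1/2}$. Extending any interval but the last by one step gives variation $v_I>(2|I|)^{-1/2}$, and $\sum_Iv_I\le B$. Thus $1\le v_I^{2/3}(2|I|)^{1/3}$, and Hölder's inequality gives $|\Pi|\le1+B^{2/3}(2T)^{1/3}$. Hence

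$$\sqrt{|\Pi|T}=O\big(\sqrt T+B^{1/3}T^{2/3}\big).$$

By Proposition 2, it remains to bound the total charge.

**A turn with the right guess.** Consider a turn with $w/2<\hat w\le w$. An epoch $E$ whose last stage is $j$ has total charge at most $2C_j$. It also has $|E|\ge2^jC_j$. For $j\ge1$ this holds because $|E|\ge W_{j-1}$, and for $j=0$ it is trivial.

Since $C_j=\max\{2^j,4^j/\hat w\}$, the last epoch of the turn satisfies

$$C_j\le\sqrt T+\hat w^{-1/3}T^{2/3}.$$

Every other epoch ends with an alarm, so $\kappa\operatorname{var}(E)\ge2^{-j}$ by Proposition 3. Checking the two possible values of $C_j$ gives

$$C_j\le\big(\kappa\operatorname{var}(E)\big)^{1/3}|E|^{2/3}+\big(\kappa\operatorname{var}(E)/\hat w\big)^{1/4}|E|^{3/4}.$$

The epochs are disjoint. By Hölder's inequality, the charge of the turn is $\lesssim\mathcal R(T,B,w)$.

**All turns.** A completed turn with allowance $2^b$ has charge at least $2^b/5$, because its next stage would cost at most four times its charge so far.

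Let $2^b$ be the last allowance used. If $b\ge1$, the right guess completed a turn with allowance $2^{b-1}$. Hence $2^b\lesssim\mathcal R(T,B,w)$, which also holds for $b=0$. The total charge is at most

$$2^{b+1}(1+\log_2T)\lesssim\mathcal R(T,B,w).$$

This proves the bound w.h.p. Since $\mathrm{Reg}_T\le T$, it also holds in expectation. ∎
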